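# Simulating Noisy Cognitive Compressive Sensing by Scanning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Cognitive Compressive Sensing (CCS) receiver monitors $N$ sub-channels through $K$ adaptively chosen linear projections per slot, whereas a scanning receiver reads $n$ sub-channels directly. We bound what the projections are worth when Gaussian noise enters before them. Suppose that, given an arbitrary hidden occupancy process, the amplitudes are independent, symmetric in sign, and sub-Gaussian at signal-to-noise ratio (SNR) level $\gamma$. Then the joint law of the hidden process and the decisions of any CCS policy over $T$ slots can be reproduced, within total variation $\delta$, by scanning with
$$n=O\big((1+\gamma)K\log^4(2(1+\gamma)KT/\delta)\big)$$
arms. This number does not depend on $N$, on the sparsity or on the sensing task, and the simulator needs no statistics other than $\gamma$. For $\gamma\ge1$ and small $\delta$, some matrices force any such simulator to use $\Omega(\gamma K\log(1/\delta))$ arms. For independent two-state sub-channels with Gaussian amplitudes, known statistics and additive rewards, the logarithms disappear. An average of $K(1+\gamma)^{1+1/\gamma}/e\le K(1+\gamma/2)$ reads per slot then matches the reward of any CCS policy, and this constant is best possible.

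## I. Introduction

In the bandit model of spectrum sensing, a receiver with a few converters scans a wide band, choosing in each slot which sub-channels to read [3]. Bagheri and Scaglione [1], [2] proposed to feed the converters with adaptively chosen linear combinations of sub-channels. In [1] they derive the myopic policy for this CCS problem under noiseless sensing, and show numerically that it collects more idle sub-channels than scanning. The underlying question is how much larger the optimal reward becomes when arbitrary projections replace direct reads.

Noise is central to this question, because a projection collects the noise of every sub-channel it touches. For the usual compressive matrices, this *noise folding* divides the SNR by about $N/K$ [4], [5]. For i.i.d. Gaussian matrices, it makes exact support recovery require at least order $N\log N/\mathrm{SNR}$ measurements [6]. Limits on adaptive designs are known for sparse estimation with noise added after the measurement [7]. On the positive side, mixing can improve error exponents in anomaly detection [8], and it has been used in active spectrum detectors [9].

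Each of these results concerns a particular task or class of matrices. They leave open whether a well-designed CCS policy, exploiting correlations across time and frequency, can outperform scanning by a factor that grows with $N$.

**Contributions**: We show that at fixed SNR, $K$, horizon and accuracy it cannot, provided the amplitudes are conditionally independent, sign-symmetric and sub-Gaussian. We do not solve the bandit problem. We show instead that a scanning receiver can generate the compressive observations for itself.

- Theorem 1 produces, from $(1+\gamma)K$ times a polylogarithmic number of reads, a vector with almost the same law as any $K$ given projections. Corollary 1 extends this to adaptive policies. It covers the general $2^N$-state Markov model formulated in [1], unknown statistics, and every bounded reward that depends on the hidden process and the decisions. Proposition 1 shows that for $\gamma\ge1$ the bound is tight up to logarithmic factors.
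- Theorem 2 treats independent two-state Gaussian sub-channels with additive rewards. It bounds the number of reads that one projection is worth by an explicit constant. Proposition 2 shows that this constant is exact for sufficiently sparse occupancy. At $-20$ dB it is at most $1.005$.

The sampling probabilities in Theorem 1 are leverage scores, as in spectral sparsification [10]. A spectral approximation of a covariance does not, however, give closeness in total variation, because the errors in the $K$ directions accumulate. The new ingredient is a representation of a random sign that is usually zero and otherwise involves a Gaussian whose variance may be *negative*. Signed kernels have been used for other statistical reductions [11]. Total variation approximations of sketches of a known matrix appear in [12], [13].

Section II states the model and Section III develops the simulator. Section IV proves the main results, and Section V evaluates the constant on the examples of [1].

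*Notation*: Vectors and matrices are in boldface, and $\mathbf b_i$ is column $i$ of $\mathbf B$. The symbols $\preceq$ and $\|\cdot\|$ denote the semidefinite order and the Euclidean or operator norm. We write $\mathrm{TV}(X,Y)$ for the total variation distance between the laws of $X$ and $Y$, and $\phi_a$ for the $\mathcal N(0,a)$ density. Throughout, $\varepsilon$ is a uniform sign and $g$, $\mathbf g$ are real standard Gaussian, each independent of everything else.

## II. Problem Formulation

### A. Observation and Decision Model

In slot $t\in\{1,\dots,T\}$ the sub-channels carry
$$\mathbf x[t]=\boldsymbol\alpha[t]+\mathbf z[t]\in\mathbb C^N .$$
The noise entries are i.i.d. $\mathcal{CN}(0,1)$ and independent of everything else. The amplitudes $\alpha_i[t]$ are governed by a hidden process $h$, which the receiver does not affect. This process contains the states $s_i[t]\in\{0,1\}$ (idle or busy), and may also contain fading gains or other parameters.

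A *CCS policy with $K$ rows* chooses any $\mathbf B[t]\in\mathbb C^{K\times N}$ from its past observations and private randomness. It observes $\mathbf y[t]=\mathbf B[t]\mathbf x[t]$ and takes a decision $d[t]$. This includes the column selections of [1].

A *scanning policy with $n$ arms* chooses at most $n$ indices at the start of the slot. It reads those entries of $\mathbf x[t]$ and takes a decision.

For $\gamma>0$, let $\mathcal F_\gamma$ be the set of laws on $\mathbb C$ under which
$$\alpha\overset{d}{=}-\alpha,\qquad \mathbb E\exp\big(|\alpha|^2/(2\gamma)\big)\le2 .$$
It contains the point mass at zero, $\mathcal{CN}(0,\gamma')$ for $\gamma'\le\gamma$, and all symmetric constellations of peak power at most $\gamma$.

**Assumption 1.** *Given $h$, the amplitudes $\alpha_i[t]$ are independent over $i$ and $t$, with laws in $\mathcal F_\gamma$.*

No restriction is placed on the law of $h$. Our sharper result concerns the following special case.

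**Assumption 2.** *The hidden process consists of $N$ independent state processes $s_i[\cdot]$ with known laws. For some $p\in[0,1]$,*
$$\Pr\big(s_i[t]=1\mid s_i[1],\dots,s_i[t-1]\big)\ge p\quad\text{for all }i,t.$$
*Given the states, the amplitudes are independent and $\alpha_i[t]\sim\mathcal{CN}(0,\gamma s_i[t])$.*

The value $p=0$ is always allowed. For the stationary two-state chains of [1], one may take $p=\min(p_{01},p_{11})$.

### B. Reward Function

A reward is a bounded function of $h$ and $(d[1],\dots,d[T])$. We write $V_{\rm CCS}(K)$ and $V_{\rm scan}(n)$ for the suprema of its expectation over the two classes of policies. The value without any sensing is $V_0=V_{\rm scan}(0)$.

A reward is *additive* if it equals $\sum_{t,i}r_i(d_i[t],s_i[t])$, where each $d_i[t]$ is chosen freely from a finite set. Collecting idle or busy sub-channels, with any finite penalties for errors, is of this form.

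## III. Simulation Framework

In this section we fix one slot and drop $t$. The $\alpha_i$ are independent with laws in $\mathcal F_\gamma$. The matrix satisfies $\mathbf B\mathbf B^H=\mathbf I_K$, and its zero columns have been discarded. For a parameter $L\ge3$, set
$$M=4(1+\gamma)L,\qquad \tau=\frac1{12000(1+\gamma)L^3}.\tag{1}$$

### A. Heavy and Light Columns

We first set aside a few columns that will always be read. The determinant argument is familiar from online row sampling [14].

**Lemma 1.** *There is a set $\mathcal J$, omitting at most $K(L+1)/\tau$ indices, such that*
$$\mathbf C=e^{-L}\mathbf I+\sum_{j\in\mathcal J}\mathbf b_j\mathbf b_j^H,\qquad u_i=\mathbf b_i^H\mathbf C^{-1}\mathbf b_i$$
*satisfy $u_i\le\tau$ for all $i\in\mathcal J$, and $\sum_{i\in\mathcal J}u_i\le K$.*

*Proof.* Start with all indices. While some $u_i$ exceeds $\tau$, remove the first such $i$ and recompute $\mathbf C$. Each removal multiplies $\det\mathbf C$ by $1-u_i<e^{-\tau}$. The determinant starts at $(1+e^{-L})^K$ and stays at least $e^{-LK}$. Hence there are at most $K\ln(1+e^L)/\tau\le K(L+1)/\tau$ removals. Finally, $\sum_{\mathcal J}u_i\le\operatorname{tr}(\mathbf C^{-1}\mathbf C)=K$. ∎

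### B. A Sparse Representation of a Random Sign

The next lemma says that, after Gaussian smoothing, a random sign can be replaced by an object that vanishes with probability $1-q$. The variable $\zeta$ acts as an added variance. It is sometimes negative, but its mean is positive.

**Lemma 2.** *Let $0<q\le1$ and $a=3L/q$. There is a real random pair $(\xi,\zeta)$, equal to $(0,0)$ with probability $1-q$, such that*
$$|\zeta|\le a,\qquad \mathbb E\zeta\ge\tfrac15,\qquad \mathbb E|\zeta|\le\tfrac54,$$
$$\mathrm{TV}\big(\varepsilon+\sqrt a\,g,\ \xi+\sqrt{a+\zeta}\,g\big)\le qe^{-L}.\tag{2}$$

*Proof.* The density of $\varepsilon+\sqrt a\,g$ is $\phi_a(y)e^{-1/(2a)}\cosh(y/a)$. Write it as $(1-q)\phi_a+q\nu$, so that $\int\nu=1$.

Put $\eta=1/(6L)$ and $r=y^2/(6La)$. Since
$$e^{-1/(2a)}\cosh(y/a)\ge(1-q\eta)(1+qr),$$
we have
$$\nu(y)\ge(1-\eta+r-q\eta r)\phi_a(y)\ge(1-\eta)(1+r)\phi_a(y).$$
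In particular, $\nu$ is a probability density.

Let $a'=a+3/(4q)$. Then $\phi_{a'}(y)\le e^{3r/4}\phi_a(y)$. Also $e^{3r/4}\le1+r$ on $[0,1/2]$, by convexity and $e^{3/8}<3/2$. Therefore
$$\nu\ge(1-\eta)\phi_{a'}\quad\text{on }I=\{y:y^2\le3La\}.$$
Because $a'\le3a/2$, the mass $\epsilon_0$ of $\phi_{a'}$ outside $I$ is at most $\exp(-3La/(2a'))\le e^{-L}$.

Define the probability density
$$\rho=\frac{\nu-(1-\eta)\phi_{a'}\mathbf 1_I}{\eta+(1-\eta)\epsilon_0}.$$
Then
$$\nu-(1-\eta)\phi_{a'}-\eta\rho=(1-\eta)\big(\epsilon_0\rho-\phi_{a'}\mathbf 1_{I^c}\big),$$
and the right side has $L^1$ norm at most $2\epsilon_0$. With $Z\sim\rho$, let
$$(\xi,\zeta)=\begin{cases}(0,0)&\text{with probability }1-q,\\ (0,\,3/(4q))&\text{with probability }q(1-\eta),\\ (Z,\,-a)&\text{with probability }q\eta.\end{cases}$$
The density of $\xi+\sqrt{a+\zeta}\,g$ is $(1-q)\phi_a+q(1-\eta)\phi_{a'}+q\eta\rho$, which proves (2).

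Finally, $q\eta a=1/2$ and $\eta\le1/18$. Thus $\mathbb E\zeta=\frac34(1-\eta)-\frac12\ge\frac15$ and $\mathbb E|\zeta|\le\frac54$. ∎

### C. Failure Event and its Probability

We apply Lemma 2 to every column in $\mathcal J$. The simulation fails if the negative variances outweigh the positive ones in some direction. To control this event, we truncate the samples at $|x_i|^2\le M$.

**Lemma 3.** *For every $i$, $\ \mathbb E\big[|x_i|^2\mathbf 1\{|x_i|^2>M\}\big]\le8(1+\gamma)e^{-L}$.*

*Proof.* Let $U=|x_i|^2/(2(1+\gamma))$. By Cauchy–Schwarz, $U\le|\alpha_i|^2/(2\gamma)+|z_i|^2/2$, so $\mathbb Ee^U\le4$. The claim follows from $U\mathbf 1\{U>2L\}\le e^{U-L}$. ∎

Relabel $\mathcal J$ as $\{1,\dots,J\}$. Define the invertible real-linear map $\Psi:\mathbb C^K\to\mathbb R^{2K}$ by
$$\Psi\mathbf v=\sqrt2\,\big(\operatorname{Re}\mathbf C^{-1/2}\mathbf v,\ \operatorname{Im}\mathbf C^{-1/2}\mathbf v\big).$$
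Let $\mathbf z_0\sim\mathcal{CN}(0,e^{-L}\mathbf I_K)$ be independent of $\mathbf x$. Let $\mathbf H_0$ be the covariance of $\Psi\mathbf z_0$, and $\mathbf H_i$ the covariance of $\Psi(\mathbf b_iz_i)$. Then, for $1\le i\le J$,
$$\|\Psi(\mathbf b_ix)\|^2=2u_i|x|^2,\qquad\|\mathbf H_i\|=u_i,\qquad\sum_{j=0}^J\mathbf H_j=\mathbf I_{2K}.$$

Set $q_i=u_i/\tau$ and $a_i=3L/q_i$. Draw the pairs $(\xi_i,\zeta_i)$ of Lemma 2 independently of each other and of all previous variables. Define
$$\mathbf w_i=\Psi(\mathbf b_ix_i)\,\mathbf 1\{|x_i|^2\le M\},$$
$$\mathbf R_k=\mathbf H_0+\sum_{i=1}^k\zeta_i\mathbf w_i\mathbf w_i^T+\sum_{i=k+1}^J\mathbf H_i .$$
The choice (1) gives
$$a_i\|\mathbf w_i\|^2\le6LM\tau=\frac1{500L}.\tag{3}$$
Let $\mathcal G_k$ be the event that $\mathbf R_j\succeq\mathbf I/40$ for all $j\le k$.

**Lemma 4.** *If $e^L\ge32(1+\gamma)$, then $\Pr(\mathcal G_J^c)\le2Ke^{-L}$.*

*Proof.* View $x_i$ as a vector in $\mathbb R^2$. In any unit direction its second moment is at least that of $z_i$, which is $1/2$. By Lemma 3, truncation removes at most $1/4$. Hence
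$$\mathbf S_i:=\mathbb E\,\mathbf w_i\mathbf w_i^T\succeq\mathbf H_i/2 .$$

Put $\mathbf X_i=\zeta_i\mathbf w_i\mathbf w_i^T$ and $\sigma=40L$. By (3), $\|\sigma\mathbf X_i\|\le2/25$ and $\sigma\mathbf X_i^2\preceq\frac2{25}|\zeta_i|\mathbf w_i\mathbf w_i^T$. Using $e^{-y}\le1-y+y^2$ for $|y|\le1$, we obtain
$$\mathbb Ee^{-\sigma\mathbf X_i}\preceq\mathbf I-\sigma\Big(\frac15-\frac2{25}\cdot\frac54\Big)\mathbf S_i\preceq\mathbf I-\frac\sigma{20}\mathbf H_i .$$
Since $\log\mathbf A\preceq\mathbf A-\mathbf I$ for positive definite $\mathbf A$, it follows that $\log\mathbb Ee^{-\sigma\mathbf X_i}\preceq-\sigma\mathbf H_i/20$.

We now use Tropp's form of Lieb's theorem [15, Cor. 3.3]. For a fixed symmetric matrix $\mathbf A$ and a random symmetric matrix $\mathbf X$,
$$\mathbb E\operatorname{tr}e^{\mathbf A+\mathbf X}\le\operatorname{tr}\exp\big(\mathbf A+\log\mathbb Ee^{\mathbf X}\big).$$
Together with the monotonicity of the trace exponential, this shows that
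$$\Phi_k=\operatorname{tr}\exp\Big(-\sigma\sum_{i=1}^k(\mathbf X_i-\mathbf H_i/20)\Big)$$
is a nonnegative supermartingale with $\Phi_0=2K$.

By the maximal inequality, $\Phi_k<e^L$ for all $k$ with probability at least $1-2Ke^{-L}$. On that event, $\sum_{i=1}^k(\mathbf X_i-\mathbf H_i/20)\succeq-\mathbf I/40$ for every $k$. Therefore $\mathbf R_k\succeq\mathbf I/20-\mathbf I/40=\mathbf I/40$. ∎

## IV. Study of the Optimal CCS Reward

### A. Analysis for arbitrary occupancy and reward

The simulator is the following procedure. Steps 4 and 5 use only the entries read in Step 3.

> **Algorithm 1: The Scanning Simulator**
>
> **Require:** $\mathbf B$ with orthonormal rows, $\gamma$ and $L$.
>
> 1. Compute $\mathcal J$ and draw $(\xi_i,\zeta_i)$ for $i\in\mathcal J$.
> 2. If more than $2K/\tau$ pairs are nonzero, output $\mathbf 0$ and stop.
> 3. Read $x_i$ for every $i\notin\mathcal J$, and for every $i\in\mathcal J$ whose pair is nonzero.
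> 4. If $\mathbf R_J$ is not positive semidefinite, output $\mathbf 0$ and stop.
> 5. Output $\displaystyle\hat{\mathbf y}=\sum_{i\notin\mathcal J}\mathbf b_ix_i+\Psi^{-1}\Big(\sum_{i\in\mathcal J}\xi_i\mathbf w_i+\mathbf R_J^{1/2}\mathbf g\Big)$.

**Theorem 1.** *Let $\gamma>0$, $L\ge3$ and $n=24000(1+\gamma)KL^4$. For every $N$ and every $\mathbf B\in\mathbb C^{K\times N}$, there is a randomized procedure, depending only on $(\mathbf B,\gamma,L)$, with the following properties. It selects at most $n$ indices before seeing $\mathbf x$, reads those entries, and outputs a vector $\hat{\mathbf y}$. Whenever the $\alpha_i$ are independent with laws in $\mathcal F_\gamma$,*
$$\mathrm{TV}(\hat{\mathbf y},\mathbf B\mathbf x)\le ne^{-L}.$$

*Proof.* Factor $\mathbf B=\mathbf A\mathbf B'$, where $\mathbf B'$ has at most $K$ orthonormal rows. It suffices to simulate $\mathbf B'\mathbf x$, so we assume $\mathbf B\mathbf B^H=\mathbf I_K$ and run Algorithm 1. It reads at most $K(L+3)/\tau\le2KL/\tau=n$ entries. We may also assume $ne^{-L}<1$, so that Lemma 4 applies.

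We replace the columns of $\mathcal J$ one at a time. For $0\le k\le J$, define on $\mathcal G_k$
$$\mathbf Y_k=\sum_{i=1}^k\xi_i\mathbf w_i+\sum_{i=k+1}^J\Psi(\mathbf b_i\alpha_i)+\mathbf R_k^{1/2}\mathbf g .$$
Outside $\mathcal G_k$, let $\mathbf Y_k$ be a failure symbol. Since $\mathbf R_0=\mathbf I$, the vector $\mathbf Y_0$ has the law of $\Psi(\mathbf z_0+\sum_{\mathcal J}\mathbf b_ix_i)$.

To compare $\mathbf Y_{k-1}$ with $\mathbf Y_k$, condition on $(x_i,\xi_i,\zeta_i)_{i<k}$ and $(\alpha_i)_{i>k}$. If $\mathcal G_{k-1}$ fails, both equal the failure symbol. Otherwise,
$$\mathbf R:=\mathbf R_{k-1}-\mathbf H_k\succeq(1/40-\tau)\mathbf I\succeq\mathbf I/50 .$$
Subtract the conditioned terms, which are common to both vectors. Combine the Gaussian component of covariance $\mathbf H_k$ with $\Psi(\mathbf b_k\alpha_k)$ to form $\Psi(\mathbf b_kx_k)$. As $x_k$ is symmetric, $\mathbf Y_{k-1}$ then has the law of
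$$\mathbf U=\varepsilon\,\Psi(\mathbf b_kx_k)+\mathbf R^{1/2}\mathbf g .$$
Unless $\mathcal G_k$ fails, $\mathbf Y_k$ equals
$$\mathbf U'=\xi_k\mathbf w_k+(\mathbf R+\zeta_k\mathbf w_k\mathbf w_k^T)^{1/2}\mathbf g,$$
which is always well defined by (3). Now condition also on $x_k$.

*Case $|x_k|^2\le M$.* By (3), $\mathbf R-a_k\mathbf w_k\mathbf w_k^T$ is positive semidefinite. In law, $\mathbf U$ and $\mathbf U'$ are obtained by adding an independent centered Gaussian vector with this covariance to
$$(\varepsilon+\sqrt{a_k}\,g)\mathbf w_k\qquad\text{and}\qquad(\xi_k+\sqrt{a_k+\zeta_k}\,g)\mathbf w_k,$$
respectively. By Lemma 2, their distance is at most $q_ke^{-L}$.

*Case $|x_k|^2>M$.* Here $\mathbf U'\sim\mathcal N(0,\mathbf R)$. With $\mathbf v=\Psi(\mathbf b_kx_k)$, the density ratio of $\mathbf U$ to $\mathbf U'$ at a point $\mathbf y$ is
$$e^{-\mathbf v^T\mathbf R^{-1}\mathbf v/2}\cosh(\mathbf v^T\mathbf R^{-1}\mathbf y)\ge1-25\|\mathbf v\|^2 .$$
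The distance is therefore at most $50u_k|x_k|^2$.

Averaging over $x_k$ with Lemma 3 bounds the distance by
$$\big(q_k+400(1+\gamma)u_k\big)e^{-L}\le2q_ke^{-L}.$$
Consequently,
$$\mathrm{TV}(\mathbf Y_{k-1},\mathbf Y_k)\le2q_ke^{-L}+\Pr(\mathcal G_{k-1}\setminus\mathcal G_k).$$
Summing over $k$ and using Lemmas 1 and 4 gives
$$\mathrm{TV}(\mathbf Y_0,\mathbf Y_J)\le(2K/\tau+2K)e^{-L}.\tag{4}$$

Since $\mathbf Y_0$ never fails, (4) remains true whatever replaces the failure symbol in $\mathbf Y_J$. The entries outside $\mathcal J$ are independent of these variables. Thus, if Step 2 is omitted, (4) also bounds $\mathrm{TV}(\hat{\mathbf y},\mathbf B\mathbf x+\mathbf z_0)$.

Two errors remain. First, the number of nonzero pairs is a sum of independent indicators with mean at most $K/\tau$. By the Chernoff bound, Step 2 stops with probability at most $e^{-K/(3\tau)}\le e^{-L}$.

Second, $\mathbf B\mathbf z\sim\mathcal{CN}(0,\mathbf I)$, and the density of $\mathbf B\mathbf z+\mathbf z_0$ is at least $(1+e^{-L})^{-K}$ times that of $\mathbf B\mathbf z$. Hence $\mathrm{TV}(\mathbf B\mathbf x+\mathbf z_0,\mathbf B\mathbf x)\le Ke^{-L}$.

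The total error is at most $(2K/\tau+3K+1)e^{-L}\le ne^{-L}$. ∎

**Corollary 1.** *Let Assumption 1 hold, let $0<\delta<1$, and set*
$$n=24000(1+\gamma)K\Big(30+2\ln\frac{(1+\gamma)KT}{\delta}\Big)^4 .$$
*For every CCS policy with $K$ rows, there is a scanning policy with $n$ arms that depends only on that policy and on $\gamma,T,\delta$. Given any value of $h$, the decision sequences of the two policies are within total variation $\delta$. In particular, for every reward with values in $[0,1]$,*
$$V_{\rm scan}(K)\le V_{\rm CCS}(K)\le V_{\rm scan}(n)+\delta .$$

*Proof.* Take $L=30+2\ln((1+\gamma)KT/\delta)$. Since $24000L^4e^{-L/2}\le e^{15}$ for $L\ge30$, we have $ne^{-L}\le\delta/T$.

Run the CCS policy, answering each requested $\mathbf B[t]$ with the output of Theorem 1. Given $h$, the vector $\mathbf x[t]$ is independent of the past. While the real and simulated histories agree, the next observations can therefore be coupled to differ with probability at most $\delta/T$. A union bound proves the claim about decisions, and with it the second inequality. The first inequality holds because reading $K$ entries is a linear projection. ∎

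Under Assumption 1, every impossibility result for adaptive scanning thus yields one for arbitrary adaptive projections. This applies to minimax risks as well as Bayesian rewards, since the simulator does not use the law of $h$. Quantization and noise after the projections are also covered, because they can be applied to $\hat{\mathbf y}$.

We next show that the factor $\gamma K$ and one logarithm cannot be removed.

**Proposition 1.** *Let $\gamma\ge1$, $\delta\le1/20$, $m=\lfloor2\gamma\ln(1/(12\delta))\rfloor$ and $N=Km$. Let the rows of $\mathbf B$ sum $K$ disjoint blocks of $m$ entries. Suppose that a procedure reads at most $n$ entries, possibly sequentially, and that its output is within total variation $\delta$ of $\mathbf B\mathbf x$ for all independent amplitudes with laws in $\mathcal F_\gamma$. Then $n\ge Km/6$.*

*Proof.* When $\boldsymbol\alpha=\mathbf 0$, some index $i$ is read with probability at most $n/N$. Put $\pi=e^{-m/(2\gamma)}\ge12\delta$. As an alternative, let $\alpha_i=\varepsilon\sqrt m$ with probability $\pi$, and $\alpha_i=0$ otherwise. This law belongs to $\mathcal F_\gamma$.

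Use the same noise and internal randomness in both cases. The two outputs can differ only if $\alpha_i\ne0$ and the first run reads $i$. This has probability at most $\pi n/N$.

Now consider the real part of the block sum containing $i$, divided by $\sqrt m$. It is $\mathcal N(0,1/2)$ when $\alpha_i=0$, and is shifted by $\pm1$ otherwise. The interval $[-0.8,0.8]$ has probability above $0.74$ without the shift and below $0.39$ with it. The two laws of $\mathbf B\mathbf x$ are therefore at distance at least $\pi/3$. Hence $\pi/3\le2\delta+\pi n/N$, which gives $n\ge N/6$. ∎

Sign symmetry cannot simply be dropped from Theorem 1. Suppose that all amplitudes equal $0$, or all equal $N^{-1/2}$. One sum distinguishes these cases with constant advantage, whereas $n$ reads give advantage $O(\sqrt{n/N})$.

### B. Analysis for independent Gaussian sub-channels

For additive rewards it suffices to simulate the information about one sub-channel at a time, and this can be done exactly. Define
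$$D(\beta)=\beta(1+\beta)^{-1-1/\beta},\qquad D(0)=0 .$$
This function is increasing, since $(\ln D)'=\ln(1+\beta)/\beta^2$.

**Lemma 5.** *Let $0<\beta\le\gamma$ and let $s\in\{0,1\}$ be unknown. An exact $\mathcal{CN}(0,1+\beta s)$ sample can be generated by reading one $\mathcal{CN}(0,1+\gamma s)$ sample with probability $q=D(\beta)/D(\gamma)$, and reading nothing otherwise. Moreover, $D(\beta)$ is the total variation distance between $\mathcal{CN}(0,1)$ and $\mathcal{CN}(0,1+\beta)$.*

*Proof.* For a pair of mutually absolutely continuous laws, put $\psi(c)=\mathbb E_{P_1}(c-dP_0/dP_1)_+$. Blackwell's theorem [16] states that a Markov kernel maps one such pair to another if the function $\psi$ of the first dominates that of the second for all $c\ge0$. This condition is the convex order of the likelihood ratios, and the kernel can be chosen measurably in a parameter [17].

For $P_s=\mathcal{CN}(0,1+\beta s)$, the ratio $dP_0/dP_1$ is distributed under $P_1$ as $(1+\beta)U^\beta$, with $U$ uniform on $[0,1]$. Integrating its distribution function gives
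$$\psi_\beta(c)=\begin{cases}D(\beta)\,c^{1+1/\beta},&0\le c\le1+\beta,\\ c-1,&c\ge1+\beta.\end{cases}$$
The total variation distance is $\psi_\beta(1)=D(\beta)$.

It remains to show that
$$f(c)=\psi_\beta(c)-q\psi_\gamma(c)-(1-q)(c-1)_+\le0 .$$
For $c\ge1+\beta$, this follows from $\psi_\gamma(c)\ge c-1$. For $c\le1+\beta$,
$$f(c)=D(\beta)\big(c^{1+1/\beta}-c^{1+1/\gamma}\big)-(1-q)(c-1)_+ .$$
Since $1/\beta\ge1/\gamma$, this is nonpositive on $[0,1]$ and convex on $[1,1+\beta]$. It is nonpositive at both ends of the latter interval, and hence throughout it. ∎

The next lemma finds the SNR at which a matrix observes each sub-channel. Its second part is the trace identity used in multiuser detection [18].

**Lemma 6.** *Let $\mathbf B\in\mathbb C^{K\times N}$, and let the $x_i\sim\mathcal{CN}(0,1+\gamma s_i)$ be independent. There are numbers $\beta_i\in[0,\gamma]$, where $\beta_i$ depends only on $\mathbf B$ and $(s_j)_{j\ne i}$, with two properties.*

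*(a) Given $(s_j)_{j\neq i}$, the law of $\mathbf B\mathbf x$ can be generated from one $\mathcal{CN}(0,1+\beta_is_i)$ sample without knowing $s_i$.*

*(b) They satisfy*
$$\sum_{i=1}^N\frac{\beta_i}{\gamma}\cdot\frac{1+\gamma s_i}{1+\beta_is_i}\le K .$$

*Proof.* Delete linearly dependent rows. Let $\boldsymbol\Sigma$ be the covariance of $\mathbf B\mathbf x$, and let $\boldsymbol\Sigma_i$ be its value with $s_i$ set to $0$. Put $v_i=\mathbf b_i^H\boldsymbol\Sigma_i^{-1}\mathbf b_i$ and $\beta_i=\gamma v_i$. Since $\boldsymbol\Sigma_i\succeq\mathbf b_i\mathbf b_i^H$, we have $v_i\le1$.

If $v_i=0$, no sample is needed. Otherwise, $\boldsymbol\Sigma_i-\mathbf b_i\mathbf b_i^H/v_i\succeq0$ by Cauchy–Schwarz. Multiply the sample by $\mathbf b_i/\sqrt{v_i}$, and add an independent circular Gaussian vector with this covariance. The result has covariance $\boldsymbol\Sigma_i+\gamma s_i\mathbf b_i\mathbf b_i^H=\boldsymbol\Sigma$, which proves (a).

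For (b), the Sherman–Morrison formula gives $\mathbf b_i^H\boldsymbol\Sigma^{-1}\mathbf b_i=v_i/(1+\beta_is_i)$. Also,
$$\sum_i(1+\gamma s_i)\,\mathbf b_i^H\boldsymbol\Sigma^{-1}\mathbf b_i=\operatorname{tr}(\boldsymbol\Sigma^{-1}\boldsymbol\Sigma)\le K .\qquad∎$$

Define the *compression gain*
$$G(\gamma,p)=(1+\gamma)^{1+1/\gamma}\sup_{0<\beta\le\gamma}\frac{(1+\beta)^{-1/\beta}}{1+p\gamma+(1-p)\beta}.\tag{5}$$
We first impose the scanning budget on average, in the spirit of Whittle's relaxation [19], and then impose it surely.

**Theorem 2.** *Let Assumption 2 hold, let the reward be additive, and write $G=G(\gamma,p)$.*

*(a) The expected reward of any CCS policy with $K$ rows is attained by a scanning policy whose expected number of reads is at most $GK$ in every slot.*

*(b) Let $0<\delta<1$ and $\kappa=\ln(T/\delta)$. For every integer $n\ge GK+\sqrt{2GK\kappa}+\kappa$,*
$$V_{\rm scan}(n)-V_0\ge(1-\delta)\big(V_{\rm CCS}(K)-V_0\big).$$

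*(c) We have $G\le\min\{1+\gamma/2,\ (1+\gamma)/(1+p\gamma)\}$. If $p\le1/(\gamma+2)$, then*
$$G=\frac{(1+\gamma)^{1+1/\gamma}}{e\,(1+p\gamma)}.\tag{6}$$

*Proof.* (a) Assign one agent to each sub-channel. Agent $i$ draws private copies of the other $N-1$ state processes and runs a private copy of the CCS policy.

When that copy requests $\mathbf B[t]$, the agent computes $\beta_i[t]$ from its simulated states. It reads the true $x_i[t]$ with probability $D(\beta_i[t])/D(\gamma)$, and answers the request using Lemmas 5 and 6(a). It adopts the copy's decision $d_i[t]$.

The state processes are independent, so the true process $s_i$ and the simulated ones together have the correct joint law. By induction on $t$, each agent's run has exactly the law of the original CCS system. The total expected reward is therefore unchanged. The expected number of reads in slot $t$ is
$$\sum_i\mathbb E\,D(\beta_i[t])/D(\gamma),$$
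where all the expectations may be computed in the original system.

In that system, $s_i[t]$ is conditionally independent of $\big(\mathbf B[t],(s_j[t])_{j\ne i}\big)$ given its own past. Hence $\Pr(s_i[t]=1\mid\beta_i[t])\ge p$. Each summand in Lemma 6(b) is nondecreasing in $s_i$, so
$$\sum_i\mathbb E\,c_p(\beta_i[t])\le K,\qquad c_p(\beta)=\frac\beta\gamma\Big(1-p+p\,\frac{1+\gamma}{1+\beta}\Big).$$
Direct substitution shows that (5) is the supremum of $D(\beta)/(D(\gamma)c_p(\beta))$. The expected number of reads is thus at most $GK$.

(b) Keep the agents' reading rules. Let each agent output the decision with the largest conditional expected reward, given its own information $\mathcal I_i[t]$. Let $\Delta_i[t]$ be the reward of this decision minus that of the best decision without sensing. Then
$$e_i[t]:=\mathbb E\big[\Delta_i[t]\mid\mathcal I_i[t]\big]\ge0,$$
and $\sum_{i,t}\mathbb Ee_i[t]$ is at least the expected reward of the CCS policy minus $V_0$.

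The scanner serves the agents until the first slot with more than $n$ requests. From that slot on, it uses the best decisions without sensing.

Consider the agents running without a budget. They are independent of one another. By Bernstein's inequality, the agents other than $i$ make $n$ or more requests in a given slot with probability at most $e^{-\kappa}$. With probability at least $1-\delta$, they therefore make at most $n-1$ requests in every slot.

Let $\mathcal O_t$ be the event that there are at most $n$ requests in each slot up to $t$. It is determined by $\mathcal I_i[t]$ and by the other agents, who are independent of agent $i$ and its sub-channel. Thus
$$\mathbb E\big[\Delta_i[t]\mathbf 1_{\mathcal O_t}\big]=\mathbb E\big[e_i[t]\mathbf 1_{\mathcal O_t}\big]\ge(1-\delta)\,\mathbb Ee_i[t].$$
Summing over $i$ and $t$, and taking the supremum over CCS policies, proves (b).

(c) The function $(1+\beta)^{-1/\beta}$ increases from $1/e$. This gives $G\le(1+\gamma)/(1+p\gamma)$.

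Next, the inequality $\ln(1+\beta)\ge2\beta/(2+\beta)$ gives
$$1-\frac{\ln(1+\beta)}\beta\le\frac\beta{2+\beta}\le\ln(1+\beta/2),$$
that is, $e(1+\beta)^{-1/\beta}\le1+\beta/2$. If $p\le1/(\gamma+2)$, then
$$1+p\gamma+(1-p)\beta\ge(1+p\gamma)(1+\beta/2).$$
The supremum in (5) is then the limit as $\beta\to0$, which is (6).

Finally, $G(\gamma,p)\le G(\gamma,0)$, and Jensen's inequality gives
$$\ln G(\gamma,0)=\frac1\gamma\int_0^\gamma\ln(1+\beta)\,d\beta\le\ln(1+\gamma/2).\qquad∎$$

The constant (6) is attained in the limit of large $N$ by an idle channel collector with a collision penalty.

**Proposition 2.** *Let $0<p\le1/(\gamma+2)$, and let Assumption 2 hold with states that are i.i.d. Bernoulli$(p)$ over $i$ and $t$. Accessing an idle sub-channel earns $1$, accessing a busy one costs $(1-p)/p$, and abstaining earns $0$. Then $V_0=0$, and a scanning policy with an average of $n$ reads per slot earns at most $nT(1-p)D(\gamma)$. On the other hand, with $N=Km$,*
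$$\lim_{m\to\infty}V_{\rm CCS}(K)=G(\gamma,p)\,KT(1-p)D(\gamma).$$

*Proof.* The expected reward from one sub-channel in one slot is
$$(1-p)\big[\Pr(\text{access}\mid\text{idle})-\Pr(\text{access}\mid\text{busy})\big].$$
For a scanner, this is zero if the sub-channel is not read, and at most $(1-p)D(\gamma)$ if it is. This proves the first two claims. Theorem 2(a) then gives the upper bound on $V_{\rm CCS}(K)$.

For the lower bound, let the rows sum disjoint blocks of $m$ entries. Put $\theta=1+p\gamma$, and access a whole block when its sum $y$ satisfies $|y|^2/m\le\theta$. Given the states, $|y|^2/m$ is exponential. Define
$$F(v)=1-e^{-\theta/v},\qquad\mu=1+\frac\gamma m\,\mathrm{Bin}(m-1,p).$$
The expected reward per block and slot is
$$(1-p)\,m\,\mathbb E\big[F(\mu)-F(\mu+\gamma/m)\big].$$
As $m\to\infty$, $\mu\to\theta$ in probability, and $F'$ is bounded and continuous on $[1,1+\gamma]$. The reward therefore tends to $-(1-p)\gamma F'(\theta)=(1-p)\gamma/(e\theta)$. By (6), this equals $G(\gamma,p)(1-p)D(\gamma)$. ∎

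Thus no smaller constant is possible in Theorem 2(a) when $0<p\le1/(\gamma+2)$, for any $K$. Letting the busy probability tend to zero shows the same for $p=0$. When nothing is assumed about the occupancy rate, the exact worst-case gain is therefore $(1+\gamma)^{1+1/\gamma}/e$.

## V. Numerical Evaluation

The experiments in [1] use two Markov chains. Case 1 has $p_{00}=0.82$ and $p_{10}=0.42$, so that $p=0.18$. Case 2 has $p_{00}=0.9$ and $p_{10}=0.4$, so that $p=0.1$. The table gives $G(\gamma,p)$ for these chains with Gaussian amplitudes and input noise. Every entry is computed from (6).

| SNR | Any occupancy ($p=0$) | Case 2 | Case 1 |
|---|---|---|---|
| $-20$ dB | 1.005 | 1.004 | 1.003 |
| $-10$ dB | 1.050 | 1.039 | 1.031 |
| $0$ dB | 1.472 | 1.338 | 1.247 |
| $5$ dB | 2.404 | 1.826 | 1.532 |

At $-10$ dB, for example, scanning with 5% more reads on average matches every CCS policy for every additive reward. A hard limit on the number of arms adds the fluctuation terms in Theorem 2(b). These matter for small $K$, and are relatively negligible when $K\gg\ln(T/\delta)$.

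## VI. Conclusion

With Gaussian input noise and conditionally independent, sign-symmetric, sub-Gaussian amplitudes, $K$ adaptive projections can be simulated by about $(1+\gamma)K$ direct reads, up to logarithmic factors. Neither sparsity nor correlation in the occupancy process changes this bound. For independent two-state Gaussian sub-channels with additive rewards, the exact worst-case gain in average reads is $(1+\gamma)^{1+1/\gamma}/e$.

The numerical constant in Theorem 1 is large and has not been optimized, so that theorem should be read as a scaling law. The correct power of its logarithm lies between one and four and remains open.
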